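# Large Individually Rational Coalitions Split into Prescribed Small Ones with Constant Loss under Symmetric Additive Preferences

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the sizes of the coalitions in an additively separable hedonic game are prescribed, an *individually rational* (IR) outcome may not exist, and deciding whether one does is NP-complete. We give a general existence guarantee. Suppose that the valuations are symmetric and lie in $[-1,1]$, and that the grand coalition is IR. If the number of agents is large enough in terms of $s$ and $\varepsilon$, then the agents can be divided into coalitions of any prescribed sizes at most $s$ so that every agent has utility at least $-5-\varepsilon$. The loss does not depend on $s$, although utilities in a random coalition of size $s$ can fluctuate by order $\sqrt s$. A randomized fixed-parameter algorithm finds the partition.

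Sizes may be unbounded if an additional loss of $\varepsilon$ times the coalition size is allowed. Consequently, if every agent's average valuation is at least $\delta>0$ and the symmetric game is large enough in terms of $\delta$, then all feasible size constraints with lower bounds at least $5/\delta+7$ admit an exactly IR outcome. In neither result can $5$ be replaced by a constant below $3$. Without symmetry, the loss can grow polynomially with $s$.

## 1 Introduction

The organizers of a large workshop have to divide the participants into discussion groups, one for each room, and every room has a fixed number of chairs. Each participant gets along with some colleagues and not with others but is, on balance, glad to be part of the crowd. Can the organizers preserve this in the groups? A small group is a poor sample of the crowd, and moving one unhappy participant may upset several others.

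Such questions are modeled by *hedonic games* [7]. In an *additively separable hedonic game* (ASHG) [4], each agent assigns a value to every other agent, and her utility is the total value of her coalition. The most basic requirement on an outcome is *individual rationality* (IR): nobody would rather be alone. Fioravantes, Gahlawat, Melissinos, and Schierreich [9] studied IR in ASHGs with *size-constrained coalitions* (ASHGs-SCC). They showed that the existence of an IR outcome is NP-complete even for symmetric valuations, and they gave algorithms for sparse preference graphs.

We ask how much harm the size constraints themselves can do. If everyone dislikes everyone else, then every coalition with two or more members is bad, so some assumption is needed. We assume that the population as a whole is acceptable to its members, that is, the grand coalition is IR.

One special case is classical. Let friends value each other at $1/(s-1)$ and let all other pairs have value $-1$. A coalition of size $s$ is IR exactly when it is a clique of friends. If $s$ divides the number $n$ of agents, the grand coalition is IR exactly when everyone has at least $(1-1/s)n$ friends. The Hajnal–Szemerédi theorem [10] therefore says that, in these games, an IR grand coalition splits into IR coalitions of size $s$. We show that for large $n$ this holds, up to an absolute additive constant, for all symmetric valuations in $[-1,1]$.

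**Table 1.** Overview of the results. Throughout, valuations lie in $[-1,1]$ and the grand coalition is IR.

| Valuations | Restrictions | Result | Reference |
|---|---|---|---|
| symmetric | any sizes at most $s$; $n\ge n_0(s,\varepsilon)$ | all utilities at least $-5-\varepsilon$; randomized FPT algorithm | Theorem 4.3 |
| symmetric | any sizes; $n\ge n_0(\varepsilon)$ | utility at least $-5-\varepsilon t$ in coalitions of size $t$ | Theorem 5.2 |
| symmetric, averages at least $\delta>0$ | any sizes at least $5/\delta+7$; $n\ge n_0(\delta)$ | an IR outcome exists | Corollary 5.3 |
| symmetric | equal even sizes; $n$ arbitrarily large | the constant $5$ cannot be lowered below $3$ | Proposition 6.1 |
| not symmetric | infinitely many $s$; $n$ arbitrarily large | every coalition of size $s$ may have a member with utility $-\Omega(s^{1/5})$ | Theorem 6.2 |

### 1.1 Our Contribution

Our main result is Theorem 5.2. Fix $\varepsilon>0$, and take a sufficiently large symmetric game with valuations in $[-1,1]$ and an IR grand coalition. Then *every* list of coalition sizes summing to $n$ is realized by a partition in which the members of a coalition of size $t$ have utility at least $-5-\varepsilon t$. The sizes are met exactly, no agent is exempt, and the preference graph is arbitrary. Table 1 lists the consequences and the lower bounds.

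The heart of the matter is the case of small coalitions. We first treat games with few types of agents, where symmetry enters in two ways.

1. An IR population that cannot be split further, even fractionally, has a valuation matrix with at most one positive eigenvalue. For such a matrix, an exchange argument rounds the population to coalitions of any given size with loss $2$.
2. Covering every agent requires overcoming divisibility obstacles. A discrete mountain-pass argument produces the coalitions needed for this, with loss $5$.

We then cover almost all agents of an arbitrary game by blocks that behave like games with few types, and these blocks absorb the remaining agents. This step makes the threshold $n_0$ very large, and we do not optimize it.

### 1.2 Related Work

Coalitions of fixed size were introduced by Bilò, Monaco, and Moscardelli [3]. Bullinger et al. [5] study single-agent deviations under size bounds; there, stability does not imply IR. The complexity of IR under size constraints is studied in [9] and, for friends and enemies, by Schierreich and Schlotter [21].

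For balanced $k$-partitions of friendship graphs, Li et al. [15] use discrepancy theory to bound envy by $O(\sqrt{(n/k)\log k})$. Deligkas et al. [6] study further fairness notions in this model. Envy is a different objective from ours, but the square root of the coalition size is also the scale of error that sampling produces for IR.

In graph theory, the partition theorems of Lovász [16] and Stiebitz [22] control the degree of every vertex inside its part, but not the sizes of the parts. For bisections, Ma and Wu [19] guarantee every vertex about a quarter of its neighbors. The results closest to ours are the tiling theorems of Hajnal and Szemerédi [10], Komlós [13], and Kühn and Osthus [14]. They concern unweighted graphs, which correspond to games with two values. Balogh et al. [2] study a weighted Hajnal–Szemerédi problem in which the *total* weight of each part must be large. We are not aware of an earlier guarantee for every individual vertex, under arbitrary weights and prescribed sizes, whose loss is independent of the part size.

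We use several established ideas. Welfare as a potential for symmetric games is from [4], and the mountain-pass principle is due to Ambrosetti and Rabinowitz [1]. Separating fractional from divisibility obstacles follows Keevash and Mycroft [12], and absorption follows Rödl, Ruciński, and Szemerédi [20]. Large coalitions are handled by a standard application of the local lemma of Lu and Székely [18]. Our asymmetric example adapts the volume argument of Lovász, Spencer, and Vesztergombi [17].

## 2 Preliminaries

We write $[R]=\{1,\dots,R\}$. The all-ones vector is $\mathbf 1$, the unit vectors are $e_a$, and inequalities between vectors are coordinatewise.

### 2.1 Hedonic Games

A *game* consists of a set $N$ of $n$ agents and valuations $v_i(j)\in[-1,1]$ with $v_i(i)=0$. Every ASHG has this form after scaling, so losses are measured in units of the largest absolute valuation. The game is *symmetric* if $v_i(j)=v_j(i)$ for all $i,j$. For any agent $i$ and any nonempty $C\subseteq N$, let
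$$v_i(C)=\sum_{j\in C}v_i(j),\qquad \bar v_i(C)=v_i(C)/|C|.$$

A coalition $C$ is *$c$-IR* if $v_i(C)\ge-c$ for all $i\in C$, and it is *IR* if it is $0$-IR. It is *$\theta$-tolerable* if $\bar v_i(C)\ge-\theta$ for all $i\in C$. A *coalition structure* $\pi=(\pi_1,\dots,\pi_k)$ is a partition of $N$. It is $c$-IR if all its coalitions are.

An ASHG-SCC also specifies integers $1\le\mathrm{lb}(j)\le\mathrm{ub}(j)$ for $j\in[k]$, with $\sum_j\mathrm{lb}(j)\le n\le\sum_j\mathrm{ub}(j)$. It requires $\mathrm{lb}(j)\le|\pi_j|\le\mathrm{ub}(j)$ for all $j$.

### 2.2 Extremal and Probabilistic Tools

We use the Azuma–Hoeffding inequality and the following form of Hoeffding's inequality [11]. A sum of at most $t$ values from $[-1,1]$, sampled uniformly with or without replacement, falls below its mean by $\lambda$ or more with probability at most $\exp(-\lambda^2/2t)$. We need two further results.

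**Theorem 2.1 (Erdős [8]).** *For all positive integers $R,K$ and every $\alpha>0$ there is $\Lambda$ with the following property. If $|W_1|=\dots=|W_R|=\Lambda$, then every subset of $W_1\times\dots\times W_R$ with at least $\alpha\Lambda^R$ elements contains a product $V_1\times\dots\times V_R$ with $|V_1|=\dots=|V_R|=K$.*

Consider a uniformly random bijection between agents and seats. An event is *canonical* if it specifies the occupants of some set of seats.

**Theorem 2.2 (Lu and Székely [18]).** *Let $\mathcal F$ be a family of canonical events with weights $x(F)\in[0,1)$. Suppose that every $F\in\mathcal F$ satisfies $\Pr[F]\le x(F)\prod_{F'}(1-x(F'))$, where $F'$ ranges over the other events of $\mathcal F$ that share a seat or an agent with $F$. Then with positive probability no event of $\mathcal F$ occurs.*

## 3 Games with Few Types

In this section, $M\in[-1,1]^{R\times R}$ is a symmetric matrix. The entry $M(a,b)$ is the value between two distinct agents of types $a$ and $b$, so the diagonal need not be zero.

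We describe a coalition of size $t$ by a *word* $w\in[R]^t$, whose *count vector* is $\sum_p e_{w_p}$. The utility at position $p$ is
$$u_p(w)=\sum_{q\ne p}M(w_p,w_q),$$
and $w$ is *$c$-IR* if $u_p(w)\ge-c$ for all $p$.

A probability vector $y\in\mathbb R^R$ is *viable* if $(My)_a\ge0$ whenever $y_a>0$. Viable vectors are the continuous analogue of IR coalitions. We first split them into pieces with a very restricted structure.

**Lemma 3.1.** *Every viable vector is a convex combination of viable vectors $y$ with the following property. Restricted to the support of $y$, we have $M=G-Q$, where*

1. *$G$ has nonnegative entries and $\sum_a y_aG(a,a)\le1$, and*
2. *$Q$ is symmetric, positive semidefinite, and satisfies $Qy=0$.*

*Proof.* The viable vectors form a compact set, defined within the simplex by the inequalities $y_a(My)_a\ge0$. The extreme points of its convex hull are therefore viable, and every viable vector is a convex combination of them. Let $y$ be such an extreme point, and restrict all vectors and matrices to its support.

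Put $g=My$, so that $0\le g\le\mathbf 1$. Let $G=gg^\top/(y^\top g)$, or $G=0$ if $g=0$. Then property 1 holds, since $g_a^2\le g_a$. Moreover $Gy=g$, so the symmetric matrix $Q=G-M$ satisfies $Qy=0$.

Suppose that $Q$ is not positive semidefinite. Let $z$ minimize $z^\top Qz$ subject to $-y\le z\le y$. The minimum is negative, so $z$ is not a multiple of $y$. If $(y+z)_a>0$, then $z_a$ can be decreased, and optimality gives $(Qz)_a\le0$. Hence
$$(M(y+z))_a=(G(y+z))_a-(Qz)_a\ge0 .$$
Thus the normalization of $y+z$ is viable. Since $-z$ is also a minimizer, so is the normalization of $y-z$. Both differ from $y$, and $y$ is a convex combination of them. This contradicts extremality. ∎

The pieces can be rounded with a loss that depends neither on the number of types nor on the coalition size.

**Lemma 3.2.** *For every viable $x$ and every integer $t\ge0$, there is a probability distribution on $2$-IR words of length $t$ whose expected count vector is $tx$.*

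*Proof.* The case $t=0$ is trivial. By mixing distributions, we may assume that $x$ is one of the vectors $y$ of Lemma 3.1. We use only letters from its support. Choose Euclidean vectors $z_a$ with $Q(a,b)=\langle z_a,z_b\rangle$. Then
$$\sum_a y_az_a=0,\qquad \sum_a y_a\|z_a\|^2=\sum_a y_a\bigl(G(a,a)-M(a,a)\bigr)\le2. \tag{1}$$

For a word $w$, let $\sigma(w)=\sum_p z_{w_p}$. The distributions on words of length $t$ with expected count vector $ty$ form a nonempty compact set. Choose one, $\mu$, that minimizes $\mathbb E\|\sigma(w)\|^2$.

Take words $w,w'$ in the support of $\mu$, possibly equal, and letters $a=w_p$ and $b=w'_q$. Move a small probability mass from $w$ to the word with $w_p$ replaced by $b$. Move the same mass from $w'$ to the word with $w'_q$ replaced by $a$. The expected count vector is unchanged, so the objective does not decrease. Expanding the squares gives
$$\langle z_a-z_b,\ \sigma(w)-\sigma(w')\rangle\le\|z_a-z_b\|^2 .$$

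Now fix $w$ and $p$, and average over $w'\sim\mu$ and a uniform $q\in[t]$. The letter $b$ has distribution $y$. Hence $\mathbb Ez_b=\mathbb E\sigma(w')=0$, while $\mathbb E\langle z_b,\sigma(w')\rangle=\mathbb E\|\sigma(w')\|^2/t\ge0$. By (1), we obtain
$$\langle z_a,\sigma(w)\rangle\le\|z_a\|^2+2 .$$
This says that $\sum_{q\ne p}Q(w_p,w_q)\le2$. As $G$ is nonnegative, $u_p(w)\ge-2$. ∎

Lemma 3.2 says nothing about divisibility. For example, its words might never mix two hostile camps whose sizes are not multiples of $t$. We therefore need coalitions in which one type can be traded for another. Let $H_t$ be the graph on $[R]$ in which $a$ and $b$ are adjacent if there is a word $w$ of length $t-1$ such that both $wa$ and $wb$ are $5$-IR.

**Lemma 3.3.** *If $M\mathbf 1\ge0$, then $H_t$ is connected for every $t\ge1$.*

*Proof.* The graph $H_1$ is complete, so let $\ell=t-1\ge1$. Suppose that $[R]$ splits into nonempty sets $A$ and $B$ with no edge between them. A word of length $\ell$ is *pure* if it lies in $A^\ell\cup B^\ell$. A type $a$ *accepts* such a word $w$, pure or not, if $\sum_qM(a,w_q)\ge-5$.

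If $w$ is $4$-IR and $a$ accepts $w$, then $wa$ is $5$-IR. Also, a $4$-IR word is accepted by each of its own letters. We conclude:

$(*)$ Every $4$-IR word of length $\ell$ is pure, and no type from the other side accepts it.

**Claim.** *Every $a\in A$ satisfies $\sum_{c\in A}M(a,c)\ge0$, and likewise for $B$.*

*Proof.* Apply Lemma 3.2 to $\mathbf 1/R$ and the length $\ell$. By $(*)$, the resulting random word $w$ is pure, so
$$\frac{\ell}{R}\sum_{b\in B}M(a,b)=\mathbb E\Bigl[\mathbb 1_{\{w\in B^\ell\}}\sum_qM(a,w_q)\Bigr].$$
The right-hand side is at most $0$, again by $(*)$. The claim now follows from $M\mathbf 1\ge0$. ◀

Let $f(w)=\sum_{p<q}M(w_p,w_q)$. A *walk* is a finite sequence of words that starts in $A^\ell$, ends in $B^\ell$, and in which consecutive words differ in at most one position. Choose a walk that

1. maximizes the minimum of $f$ over its terms,
2. subject to this, has the fewest terms attaining the minimum, and
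3. subject to this, is shortest.

Only its first and last terms are pure, since otherwise we could delete a prefix or a suffix. Let $w$ be a term attaining the minimum.

We show that $w$ is $4$-IR. Suppose that $u_p(w)<-4$. Averaging over $c\in[R]$ gives a type $c$ with $\sum_{q\neq p}M(c,w_q)\ge0$. If $w$ is pure, the Claim lets us choose $c$ on the same side as $w$. Let $\varphi$ be the operation that writes $c$ in position $p$. Then $f(\varphi w)-f(w)>4$.

Let $w'$ be a term next to $w$ in the walk. If the two words agree outside position $p$, then $\varphi w'=\varphi w$. Otherwise they differ in one other position. In that case, the gains $f(\varphi w')-f(w')$ and $f(\varphi w)-f(w)$ differ by a signed sum of four entries of $M$, so $f(\varphi w')>f(w')\ge f(w)$. In both cases, $f(\varphi w')>f(w)$.

Let $w^-$ and $w^+$ be the predecessor and successor of $w$. Replace the term $w$ by $\varphi w^-,\varphi w,\varphi w^+$, omitting $\varphi w^-$ or $\varphi w^+$ if $w$ is the first or last term. The result is a walk, and every new term has value greater than $f(w)$. This contradicts condition 1 or 2.

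Hence $w$ is $4$-IR. By $(*)$ it is pure, so it is an end of the walk, say the first term. Its successor $w^+$ is obtained by writing some $b\in B$ in some position $p$. From $f(w^+)\ge f(w)$ we get
$$\sum_{q\ne p}M(b,w_q)\ge u_p(w)\ge-4 .$$
Thus $b$ accepts $w$, contradicting $(*)$. ∎

We now combine the two lemmas. For an integer $s\ge1$ and a real $\theta\in(0,1]$, assume that
$$M\mathbf 1\ge\theta R\,\mathbf 1\qquad\text{and}\qquad K=8R^2s^4/\theta\ \text{ is an integer}. \tag{2}$$
These conditions give the following fact:
$$\|m-K\mathbf 1\|_1\le4R^2s^3\ \Longrightarrow\ m\ge\tfrac K2\mathbf 1\ \text{ and }\ m/\|m\|_1\text{ is viable}. \tag{3}$$
Indeed, $4R^2s^3\le\theta K/2$, and the $\ell_1$-distance from $m/\|m\|_1$ to $\mathbf 1/R$ is at most $2\|m-K\mathbf 1\|_1/(RK)\le\theta$.

**Lemma 3.4.** *Assume (2), and let $m\in\mathbb Z^R$ satisfy $\|m-K\mathbf 1\|_1\le2s^2$. For every list of lengths in $[s]$ with sum $\|m\|_1$, there are $5$-IR words of these lengths whose count vectors sum to $m$.*

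*Proof.* Some length $t$ occurs in the list at least $\|m\|_1/s^2\ge2R^2s^2$ times. By Lemma 3.3, $H_t$ has a spanning tree. For every tree edge $ab$, with its word $w$, reserve $Rs^2$ copies of $wa$ and $Rs^2$ copies of $wb$. Remove the corresponding entries from the list, and subtract the reserved letters from $m$ to obtain $m'$. At most $2R^2s^3$ letters are reserved, so $x=m'/\|m'\|_1$ is viable by (3).

Suppose that a length $t'$ occurs $r$ times in the remaining list. By Lemma 3.2 and Carathéodory's theorem, $t'x$ is a convex combination of the count vectors of at most $R$ words that are $2$-IR. For a word with coefficient $\alpha$, take $\lfloor\alpha r\rfloor$ or $\lceil\alpha r\rceil$ copies, so that $r$ words are taken in total. Their total count vector is within $\ell_1$-distance $Rs$ of $rt'x$.

Doing this for every length yields words with total count vector $m'-d$. Here $d$ is an integer vector with coordinate sum zero and $\|d\|_1\le Rs^2$. Such a vector can be written as $\sum\gamma_{ab}(e_a-e_b)$ over the tree edges, with integers $|\gamma_{ab}|\le\|d\|_1$. For each edge, change $\gamma_{ab}$ reserved copies of $wb$ into $wa$, or $-\gamma_{ab}$ copies of $wa$ into $wb$ if $\gamma_{ab}<0$. The count vectors of all the words now sum to $m$. ∎

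## 4 Coalitions of Bounded Size

We return to arbitrary symmetric games. Fix $s\ge1$ and $\theta$ such that $1/\theta\ge6$ is an integer. The number $R$ will be large in terms of $s$ and $\theta$, and $K=8R^2s^4/\theta$.

A *block* is a union of disjoint sets $V_1,\dots,V_R$ of $K$ agents each, together with a symmetric matrix $M\in[-1,1]^{R\times R}$ satisfying (2), such that
$$v_i(j)\ge M(a,b)-12\theta\qquad\text{for all distinct } i\in V_a,\ j\in V_b .$$
We *realize* a word by choosing distinct agents, one from $V_a$ for each occurrence of the letter $a$. Every realization of a $c$-IR word of length at most $s$ is $(c+12\theta s)$-IR.

A block can be divided into any prescribed small sizes, even after losing a few members and receiving a few outsiders.

**Lemma 4.1.** *Let $B$ be obtained from a block by deleting fewer than $s$ agents. Let $X$ be a set of at most $s$ agents outside $B$ with $\bar v_i(B)\ge-3\theta$ for all $i\in X$. For every list of sizes in $[s]$ with sum $|B|+|X|$, the set $B\cup X$ can be partitioned into $(5+12\theta s)$-IR coalitions of these sizes.*

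*Proof.* The list has at least $s$ entries. We place the agents of $X$ one at a time. Take $i\in X$ and an unused size $t$, and let $B'$ be the unused part of $B$. As $|B\setminus B'|\le s^2\le\theta|B|$, we have
$$v_i(B')\ge-4\theta|B|\ge-8\theta|B'| .$$

By (3), the type distribution of $B'$ is viable and every type has at least $s$ agents left. Draw a $2$-IR word of length $t-1$ from Lemma 3.2, and let $T\subseteq B'$ be a uniformly random realization of it. Each agent of $B'$ belongs to $T$ with probability $(t-1)/|B'|$. Hence some outcome satisfies $v_i(T)\ge-8\theta s$. The members of $T$ lose at most $1$ when $i$ joins them, so $T\cup\{i\}$ is $(3+12\theta s)$-IR.

Once $X$ is placed, at most $2s^2$ agents are missing from the block. Lemma 3.4 partitions the rest. ∎

Next, we sample a block that, for each agent, is likely to resemble the population it comes from.

**Lemma 4.2.** *Let $R$ be large enough in terms of $\theta$, and let $U$ be a $2\theta$-tolerable coalition that is large enough in terms of $s$, $\theta$, and $R$. There is a random block $B\subseteq U$ such that*
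$$\mathbb E\,|\bar v_i(B)-\bar v_i(U)|\le2/\sqrt R\qquad\text{for every } i\in N .$$

*Proof.* The *pattern* of a tuple $\tau\in U^R$ is the symmetric matrix $P$ in which $P(a,a)=-1$ and, for $a\ne b$, the entry $P(a,b)$ is $v_{\tau_a}(\tau_b)$ rounded down to a multiple of $\theta$. There are at most $(2/\theta+1)^{R^2}$ patterns. Call $P$ and $\tau$ *typical* if $P\mathbf 1\ge-4\theta R\,\mathbf 1$.

Let $\tau$ be uniform in $U^R$. Given $\tau_a$, the values $v_{\tau_a}(\tau_b)$ for $b\neq a$ are independent and have mean at least $-2\theta$. Their sum is below $-\frac52\theta(R-1)$ with probability at most $e^{-\theta^2(R-1)/8}$. Otherwise, row $a$ of $P$ sums to at least $-\frac72\theta R-1$. For large $R$, it follows that $\tau$ is typical with probability at least $15/16$.

Let $\Lambda$ be given by Theorem 2.1 for $\alpha=\frac14(2/\theta+1)^{-R^2}$. Draw lists $W_1,\dots,W_R$, each consisting of $\Lambda$ independent uniform agents of $U$. Repeat until all the drawn agents are distinct and at least three quarters of the tuples in $W_1\times\dots\times W_R$ are typical. If $|U|\ge2(R\Lambda)^2$, each requirement fails with probability at most $1/4$, by the union bound and Markov's inequality respectively. So each attempt succeeds with probability at least $1/2$.

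A *box* is a product $V_1\times\dots\times V_R$ of $K$-element sets $V_a\subseteq W_a$ whose tuples all have the same typical pattern $P$. The union of the sets $V_a$ is then a block, with
$$M(a,b)=\frac{P(a,b)+6\theta}{1+6\theta}.$$
Indeed, the row sums of $M$ are at least $2\theta R/(1+6\theta)\ge\theta R$, and $M(a,b)\le P(a,b)+12\theta$.

Take a maximal family of boxes that are pairwise disjoint as sets of tuples. It covers at least half of $W_1\times\dots\times W_R$. Otherwise $\Lambda^R/4$ typical tuples would be uncovered, $\alpha\Lambda^R$ of them would share a pattern, and Theorem 2.1 would give another box. Let $B$ be the block of a uniformly random box of the family.

Let $\tau$ be a uniform tuple of this box. Conditioning on a successful attempt and restricting to covered tuples each increase probabilities by a factor of at most $2$. Thus $\tau$ takes each value with probability at most $4/|U|^R$. Therefore
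$$\mathbb E\Bigl(\frac1R\sum_av_i(\tau_a)-\bar v_i(U)\Bigr)^2\le\frac4R .$$
Given the box, the expectation of $\frac1R\sum_av_i(\tau_a)$ is $\bar v_i(B)$. Jensen's inequality completes the proof. ∎

We now remove random blocks one after another. The remaining population stays tolerable until it is small enough to be absorbed.

**Theorem 4.3.** *Let $s\ge1$ and $1/\theta\ge6$ be integers. There is $n_1(s,\theta)$ such that the following holds for every symmetric game with valuations in $[-1,1]$, with $n\ge n_1(s,\theta)$ agents, and with a $\theta$-tolerable grand coalition. For all $t_1,\dots,t_k\in[s]$ with sum $n$, there is a $(5+12\theta s)$-IR coalition structure $\pi$ with $|\pi_j|=t_j$ for all $j$. A randomized algorithm finds it with an expected $h(s,\theta)\cdot n^2$ arithmetic operations, for a computable function $h$.*

*Proof.* Let $D=RK$ be the size of a block. As $D$ is polynomial in $R$, we can fix $R$ so large that Lemma 4.2 applies and
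$$\frac{6\ln(8D)}{\sqrt R}\le\frac\theta2,\qquad \frac4{\sqrt R}\le\frac\theta{2s}. \tag{4}$$
Let $n$ be sufficiently large in terms of these constants.

**Batches.** Greedily group the prescribed sizes into batches, each with total in $(D-s,D]$, until the ungrouped sizes sum to at most $n/(4D)$. Let $d_1,\dots,d_L$ be the batch totals. Put $r_l=n-d_1-\dots-d_l$ and $\gamma_l=d_l/r_l$. Then
$$\frac n{8D}\le r_L\le\frac n{4D},\qquad \frac n{2D}\le L\le n,\qquad \gamma_l\le\frac{8D^2}n\le1 .$$
Since $1+\gamma_l=r_{l-1}/r_l$, we also have $\sum_l\gamma_l\le2\sum_l\ln(1+\gamma_l)\le2\ln(8D)$.

**Removing blocks.** Start with $U_0=N$. In step $l\in[L]$, stop if $U_{l-1}$ is not $2\theta$-tolerable. Otherwise, draw a block in $U_{l-1}$ by Lemma 4.2, and delete fewer than $s$ of its agents to obtain a set $B_l$ of size $d_l$. Put $U_l=U_{l-1}\setminus B_l$. For $i\in N$, define
$$Y_{l,i}=|\bar v_i(B_l)-\bar v_i(U_{l-1})|\in[0,2],$$
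with $Y_{l,i}=0$ if step $l$ is not performed.

The deletion changes an average by at most $2s/D\le1/\sqrt R$. So, given the earlier steps, $Y_{l,i}$ has expectation at most $3/\sqrt R$. Note that $\sum_l\gamma_l^2=O(1/n)$ and $L=\Omega(n)$. By (4) and the Azuma–Hoeffding inequality, each of the bounds
$$\sum_l\gamma_lY_{l,i}\le\theta,\qquad \sum_lY_{l,i}\le\frac{\theta L}{2s} \tag{5}$$
fails with probability $e^{-\Omega(n)}$. With probability at least $1/2$, both hold for all $i\in N$. Fix such an outcome.

Every performed step satisfies $|\bar v_i(U_l)-\bar v_i(U_{l-1})|=\gamma_lY_{l,i}$. Since $\bar v_i(N)\ge-\theta$, the first bound in (5) gives $\bar v_i(U_l)\ge-2\theta$ for all $i\in N$ throughout the process. Hence all $L$ steps are performed.

**Absorbing the rest.** By the second bound in (5), each agent $i$ has $Y_{l,i}>\theta$ for at most $L/(2s)$ indices $l$. For all other indices, $\bar v_i(B_l)\ge-3\theta$.

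Divide $U_L$ arbitrarily into groups whose sizes are the ungrouped sizes. For each group $X$, at least $L/2$ indices $l$ satisfy $\bar v_i(B_l)\ge-3\theta$ for every $i\in X$. There are at most $r_L\le L/2$ groups, so we can greedily assign distinct such indices to them. Now apply Lemma 4.1 to each $B_l$ and its group $X$, using the sizes of batch $l$ together with $|X|$. If $B_l$ has no group, take $X=\emptyset$ and use the batch alone. This gives the required coalition structure.

**Running time.** Sampling a block takes an expected number of operations bounded in terms of $s$ and $\theta$. So does partitioning each set $B_l\cup X$ by exhaustive search. For fixed $s$ and $\theta$, maintaining the averages and assigning the groups takes $O(n^2)$ operations. We restart if (5) fails. ∎

In particular, for an IR grand coalition and $0<\varepsilon<1$, choosing $\theta\le\varepsilon/(12s)$ gives a $(5+\varepsilon)$-IR outcome for all large $n$. If the valuations lie in $\{-1,0,1\}$, this outcome is $5$-IR.

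## 5 Coalitions of Arbitrary Size

For large coalitions, a loss proportional to the size can be obtained by sampling, and symmetry is not needed. The local lemma keeps the required size independent of the number of agents.

**Lemma 5.1.** *For every $\theta\in(0,1]$ there is an integer $S(\theta)$ such that every $\theta$-tolerable coalition $U$ can be partitioned into $2\theta$-tolerable coalitions of any prescribed sizes that are at least $S(\theta)$ and sum to $|U|$.*

*Proof.* Put $\beta=\theta^2/16$. Choose $S(\theta)\ge4/\theta$ such that $te^{-\beta t}\le\beta/4$ for all $t\ge S(\theta)$. Give each coalition its prescribed number of seats, and fill the seats by a uniformly random bijection. A coalition is *bad* if it is not $2\theta$-tolerable.

Consider a coalition of size $t$, and condition on a given agent $a$ occupying a given seat in it. Take any seat of the coalition and condition also on its occupant $i$, where possibly $i=a$. The unspecified members are sampled without replacement from agents whose total value to $i$ is at least $-\theta|U|-1$. Each of these agents is selected with the same probability, which is at most $t/|U|$. Including $v_i(a)$, the expected utility of $i$ is thus at least $-\theta t-2\ge-\frac32\theta t$.

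By Hoeffding's inequality and a union bound over the seats, the coalition is bad with probability at most $te^{-2\beta t}$, given that it contains $a$. As $a$ was arbitrary, the same bound holds unconditionally.

For each way of filling the seats of one coalition so that it is bad, take the corresponding canonical event $F$. Set $x(F)=e^{\beta t}\Pr[F]$, where $t$ is the size of that coalition. The events of one coalition have total weight at most $te^{-\beta t}\le\beta/4$. If the sizes are $t_1,t_2,\dots$, the events involving one agent have total weight at most
$$\sum_j\frac{t_j}{|U|}\,t_je^{-\beta t_j}\le\frac\beta4 .$$

Thus the events $F'$ that share a seat or an agent with $F$ have total weight at most $(t+1)\beta/4\le\beta t/2$. Since $1-x\ge e^{-2x}$ on $[0,1/2]$, we get $\prod_{F'}(1-x(F'))\ge e^{-\beta t}$. Theorem 2.2 now gives a partition with no bad coalition. ∎

We can now prove the main result.

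**Theorem 5.2.** *For every $\varepsilon>0$ there is $n_0(\varepsilon)$ such that the following holds for every symmetric game with valuations in $[-1,1]$, with $n\ge n_0(\varepsilon)$ agents, and with an IR grand coalition. For all positive integers $t_1,\dots,t_k$ with sum $n$, there is a coalition structure $\pi$ with*
$$|\pi_j|=t_j\qquad\text{and}\qquad v_i(\pi_j)\ge-5-\varepsilon t_j\qquad\text{for all } j\in[k],\ i\in\pi_j .$$

*Proof.* Assume $\varepsilon\le1$. Let
$$s=S(\varepsilon/2),\qquad \theta=1/\lceil12s/\varepsilon\rceil,\qquad m=\max\{n_1(s,\theta),\,S(\theta/2)\}.$$
Call a size *small* if it is below $s$, and *large* otherwise. We use two facts about a $\theta$-tolerable coalition $U$.

- By Theorem 4.3, if $|U|\ge m$, then $U$ splits into $(5+\varepsilon)$-IR coalitions of any small sizes with sum $|U|$.
- By Lemma 5.1, $U$ splits into $\varepsilon$-tolerable coalitions of any large sizes with sum $|U|$, because $\theta\le\varepsilon/2$.

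Suppose first that the small sizes and the large sizes each sum to at least $m$. Lemma 5.1, applied with $\theta/2$, divides $N$ into two $\theta$-tolerable coalitions whose sizes are these two sums. We apply one fact to each.

Otherwise, one of the two families of sizes sums to less than $m$. Pad this family with singletons up to a total of $n$. For large $n$, Theorem 4.3 applies with size bound $m$ and tolerance $1/\lceil12m/\varepsilon\rceil$. It yields $(5+\varepsilon)$-IR coalitions for this family. Keep them, and let $U$ be the set of agents in the padding singletons. Then $v_i(U)\ge-m$ for all $i$, and $|U|>n-m$. For large $n$, the coalition $U$ is $\theta$-tolerable and has at least $m$ members. One of the two facts partitions it according to the other family. ∎

By applying Theorem 5.2 to each coalition separately, one can also refine any IR coalition structure whose coalitions have at least $n_0(\varepsilon)$ members. A positive margin turns the theorem into an exact statement about ASHGs-SCC.

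**Corollary 5.3.** *For every $\delta\in(0,1]$, the following holds for all $n$ that are large enough in terms of $\delta$. Consider an ASHG-SCC with $n$ agents and symmetric valuations in $[-1,1]$. If $v_i(N)\ge\delta(n-1)$ for every agent $i$, and $\mathrm{lb}(j)\ge5/\delta+7$ for every $j$, then the game admits an IR coalition structure that respects the size constraints.*

*Proof.* Choose sizes within the bounds that sum to $n$. Put $t_0=5/\delta+7$ and $\varepsilon=\delta/(2t_0)$. The valuations $(v_i(j)-\delta)/(1+\delta)$, for $i\ne j$, satisfy the assumptions of Theorem 5.2. In the resulting partition, a member of a coalition of size $t\ge t_0$ has original utility at least
$$\delta(t-1)-(1+\delta)(5+\varepsilon t)\ \ge\ \delta(t-t_0+1)-\delta t/t_0\ \ge\ 0 . \qquad ∎$$

Fractional and modified fractional hedonic games have the same IR outcomes as the corresponding ASHG [9], so the corollary holds for them too.

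## 6 Some Loss Is Unavoidable

Two hostile camps of nearly equal size show that our constant is within a factor $5/3$ of the best possible.

**Proposition 6.1.** *Let $0\le\delta<1/2$ and let $t\ge4$ be even. For every large multiple $n$ of $t$, there is a symmetric game with valuations in $[-1,1]$ and $v_i(N)\ge\delta(n-1)$ for all $i$, in which every partition into coalitions of size $t$ gives some agent utility at most $\delta(t+2)-3+O(t/n)$.*

*Proof.* Take two camps of sizes $n/2+1$ and $n/2-1$. Values within a camp are $1$. Values across the camps are $-\gamma$, where
$$\gamma=\frac{n/2-2-\delta(n-1)}{n/2+1}=1-2\delta-O(1/n).$$
Agents of the smaller camp have $v_i(N)=\delta(n-1)$, and the others have more.

The camp sizes are not divisible by $t/2$. So some coalition is neither contained in one camp nor evenly split. A member of its minority has utility at most $t/2-2-\gamma(t/2+1)$, which is the claimed bound. ∎

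With $\delta=0$, the constant $5$ in Theorems 4.3 and 5.2 cannot be replaced by any number below $3$. With $\delta>0$, Corollary 5.3 fails for even sizes $4\le t<3/\delta-2$. The smallest lower bound on sizes that guarantees IR in large symmetric games thus lies between $3/\delta-O(1)$ and $5/\delta+O(1)$.

Finally, we show that symmetry is essential. Without it, there may not be even one nearly IR coalition of the required size.

**Theorem 6.2.** *For infinitely many $s$, there are games with valuations in $[-1,1]$, not necessarily symmetric, with an IR grand coalition and arbitrarily many agents, in which every coalition of size $s$ has a member with utility $-\Omega(s^{1/5})$.*

*Proof.* Let $\lambda\ge8$ be a power of two, and put $R=(128\lambda)^2$ and $s=8\lambda R^2=\Theta(\lambda^5)$.

**Construction.** There is an $R\times R$ matrix $H$ with entries $\pm1$ such that $HH^\top=RI$ and $H+H^\top=-2I$. To obtain it, start from $(-1)$ and repeatedly replace $H$ by $\left(\begin{smallmatrix}H&H\\-H^\top&H^\top\end{smallmatrix}\right)$. Define
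$$Z=\bigl\{m+H^{-1}(\tau\mathbf 1+u)\ :\ m\in\mathbb Z^R,\ \tau\in\mathbb Z,\ |\tau|\le4\lambda R,\ \|u\|_1\le6\lambda R\bigr\}.$$
This set is closed and invariant under integer translations. Since $|\det H|=R^{R/2}$, its volume inside $[0,1)^R$ is at most
$$9\lambda R\cdot\frac{(12\lambda R)^R}{R!\,R^{R/2}}\le9\lambda R\Bigl(\frac{12e}{128}\Bigr)^R<1 .$$

Choose a point of $[0,1)^R\setminus Z$ with rational coordinates. By adding $s/R$ or $s/R-1$ to each coordinate, we obtain a point $y\notin Z$ with coordinate sum $s+\eta$, where $0\le\eta<1$. Then $x=(y-\eta e_1)/s$ is a rational probability vector with $x\ge\mathbf 1/(2R)$.

For any $n\ge s$ such that $nx$ is integral, take $nx_a$ agents of each type $a$. An agent of type $a$ values any other agent of type $b$ at
$$M(a,b)=\tfrac14(e_a-x)^\top H(e_b-x)\in[-1,1].$$
We have $Mx=0$ and $M(a,a)=-\frac14\|e_a-x\|^2\le0$, so the grand coalition is IR.

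**Correctness.** Suppose that a coalition of size $s$, with count vector $m$, gives all its members utility at least $1-\lambda/4$. Put
$$d=m-sx,\qquad \tau=x^\top Hd,\qquad u=4Mm=Hd-\tau\mathbf 1 .$$
A member of type $a$ has utility $u_a/4-M(a,a)\le u_a/4+1$. So $u_a\ge-\lambda$ whenever $m_a>0$. Since $m^\top u=d^\top Hd=-\|d\|^2$, we get
$$\|d\|^2\le\lambda s<\bigl(s/(2R)\bigr)^2 .$$
Therefore every type is present in the coalition, and $u\ge-\lambda\mathbf 1$. Together with $x^\top u=0$, this gives $\sum_ax_a|u_a|\le2\lambda$, and hence $\|u\|_1\le4\lambda R$.

Next, $d=H^\top(u+\tau\mathbf 1)/R$ has coordinate sum zero, and $\mathbf 1^\top H\mathbf 1=-R$. Thus $\tau=(H\mathbf 1)^\top u/R$, so $|\tau|\le\|u\|_1\le4\lambda R$. Finally,
$$y=m-d+\eta e_1=m+H^{-1}(-\tau\mathbf 1-u+\eta He_1).$$
After rounding $\tau$ to the nearest integer, the remaining terms inside the parentheses have $\ell_1$-norm at most $4\lambda R+2R\le6\lambda R$. Hence $y\in Z$, a contradiction. ∎

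## 7 Conclusions

Size constraints make individual rationality hard to decide. Nevertheless, in a sufficiently large symmetric game with an IR grand coalition, prescribing bounded sizes costs each agent at most $5+\varepsilon$ times the largest absolute valuation. With a positive average valuation $\delta$, exact IR is guaranteed once all sizes exceed a threshold of order $1/\delta$, and this order is optimal. Unlike the complexity results of [9], which do not distinguish symmetric from general valuations, the constant loss depends on symmetry.

Two questions remain. The optimal constant lies between $3$ and $5$, and we do not know its value. More importantly, our use of Theorem 2.1 requires a very large population. Does a constant loss for coalitions of size at most $s$ already hold when the number of agents is a sufficiently large polynomial in $s$?
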